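\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Accurate Can Self-Disclosure Be?\\
False Confessions and the Labeling of AI-Generated Content}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Platforms ask creators to declare AI use and penalize silence when a detector objects. If false flags cannot always be reversed, the same penalty leads some creators to declare their human work as AI. This paper asks how accurate labels can be in the model of Wu, Zhang, and Mehra (2026) once its perfect appeal is removed. Creators are risk neutral and privately know what a label would cost them, and viewers treat all labels alike. The platform may offer any finite menu of labeling rules and nonnegative penalties that includes a penalty-free option. With production technologies fixed, we characterize the frontier of true and false label rates. The formula is exact when AI users' label costs have a nonincreasing density, and it holds within an explicit factor for all continuous distributions. Under the original uniform specification with equal content quality, the frontier is the tangent to the detector's ROC curve at the origin, capped at one. Self-disclosure can then reach all AI content, but it cannot make a label stronger evidence than the detector's best flag. When creators also choose their technology and AI quality is at most human quality, we obtain a sharp lower bound on AI adoption over all such policies.
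\end{abstract}

\section{Introduction}

Many content platforms now require creators to declare the use of generative AI, and they back the requirement with automated detection \citep{gao}. A declaration appears to supply what the detector lacks, because the creator knows how the content was made. \citet{wu}, hereafter WZM, formalize this arrangement. In their model a large enough penalty for detected concealment makes every AI user disclose. Labels are then free of error, however weak the detector is.

This conclusion depends on an appeal that clears every wrongly flagged human at no cost. A platform with such an appeal could also obtain perfect labels by flagging everything. Actual detectors do flag human work \citep{liang}, and authorship can be hard to prove afterward. When a false flag can stand, a new strategy becomes relevant. WZM consider three combinations of technology and declaration: human and silent, AI and silent, and AI and declared. The fourth is to make the content by hand and declare it as AI, in order to be safe from the penalty. We call this a \emph{false confession}. It raises three questions.

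1. \textit{Which combinations of true and false labels can any disclosure policy achieve?}

2. \textit{Which policies achieve the best combinations, and which features of the detector matter?}

3. \textit{What changes when creators can respond by adopting AI?}

We keep the risk-neutral creators and the exogenous viewer discount of WZM. We allow any detector with finitely many scores, none of them conclusive. A policy may offer finitely many declarations and may condition labels and penalties on the declaration and the score in any way. Penalties are nonnegative, and one declaration must be free of penalty, as declaring AI use is in WZM. Except in the benchmark of Section~\ref{sec:bench}, viewers treat all labels alike. For the first two questions each creator's technology is fixed.

The main result, Proposition~\ref{prop:main}, reduces this problem to pricing \emph{waivers}. The platform sorts detector scores into cells and labels content in a cell unless the creator has claimed the waiver for that cell. Each waiver adds a penalty that is levied only at the most incriminating score. If AI users' label costs have a nonincreasing density, these menus are optimal among all policies, for every continuous distribution of humans' label costs. For other continuous distributions the same formula gives the frontier within a factor that depends only on the detector. The factor is $80/81$ for a symmetric detector with 90\% accuracy. Whenever AI users' label costs are bounded, we also find exactly the fewest false labels compatible with labeling all AI content.

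The consequences are simplest with WZM's uniform discount and equal content quality. Let $L$ be the detector's largest likelihood ratio. A policy that labels a share $x$ of human content can label a share $\min\{1,Lx\}$ of AI content, and no more. With the 60\% detector of WZM's numerical examples, every policy that labels all AI content must therefore label at least two thirds of human content.

When creators can switch technology, those who would be labeled anyway may adopt AI. With WZM's common production cost and AI quality at most human quality, labels can again be free of error. However, no policy keeps the AI share below $L/(L-1)$ times its full-deterrence level in WZM, up to the ceiling of one. For the 60\% detector this factor is three.

Section~2 discusses earlier work and Section~3 sets up the model. Section~4 states the results, Section~5 concludes, and the Appendix contains the proofs.

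\section{Literature review}

\subsection{Detection and Disclosure of AI-Generated Content}

WZM study a profit-maximizing platform that chooses a single penalty, which human creators never pay. We study the accuracy attainable by general policies when humans are exposed to the penalty too. \citet{sadasivan} and \citet{garland} derive statistical limits on detectors that receive no reports. Our bounds take the detector as given and measure what reports can add. \citet{jagadeesan} show that detection can increase AI use because users post-process their content. The adoption effect here requires no post-processing.

\subsection{Self-Reporting and Noisy Evidence}

The closest idea comes from plea bargaining. \citet{grossman} show that a plea offer can separate guilty from innocent defendants, and that differences in risk aversion can lead the innocent to plead guilty. False confessions in our model have the same origin. \citet{siegel} optimize over judicial mechanisms when the defendant's private information is his guilt. Our creators also privately know their cost of the adverse decision, and our contribution is the error frontier over all policies for this two-dimensional problem.

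\citet{kleven} study inclusion and exclusion errors in transfer programs. \citet{shi} design menus of hypothesis tests for agents with private beliefs. \citet{meir} trade grading bias against verification effort and obtain an optimal trade-off when verification is perfect.

\subsection{Screening with Correlated Signals}

With unrestricted transfers, a correlated signal can elicit private information at no rent \citep{cremer}. \citet{fu} bound the revenue gain from such a signal under regularity, nonnegative payments, and ex post participation. Our objective is accuracy, and our restriction is a penalty-free option chosen before the signal is drawn. Three tools that we use are standard. These are concentrating penalties on the largest likelihood ratio \citep{mirrlees}, ironing \citep{myerson,kleiner}, and optimizing over garblings of a signal \citep{blackwell,kamenica}. The new step is to show that AI users' imitation of humans, under any policy, can be represented by a garbling of the detector.

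\section{Model Setup}

\subsection{Creators and Viewers}

Each of a continuum of creators publishes one item. It is either human-made ($H$) with quality $1$ or AI-generated ($A$) with quality $v>0$. A label multiplies its revenue by a credibility factor $f\in[0,1]$. The technology and $f$ are private. We divide all payoffs by the creator's revenue share $1-r$. The \emph{stake} $z$ is the revenue lost to a label, which is $1-f$ for a human and $v(1-f)$ for an AI user.

Technologies are fixed until Section~\ref{sec:adopt}. Stakes in the two groups have continuous distribution functions $G_H$ and $G_A$ on $[0,\infty)$, with $G_\theta(0)=0$ and $G_\theta(\infty)=1$. The \emph{uniform specification} follows WZM in taking $f$ uniform, here within each group:
\[
G_H(z)=\min\{z,1\},\qquad G_A(z)=\min\{z/v,1\}.
\]
Let $\widehat G$ be the least concave majorant of $G_A$ on $[0,\infty)$, with $\widehat G(\infty)=1$. It equals $G_A$ exactly when AI users' stakes have a nonincreasing density. Table~\ref{tab} collects the notation.

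\begin{table}[ht]
\centering
\caption{Major Notation}\label{tab}
\begin{tabularx}{\textwidth}{lX}
\toprule
\textbf{Notation} & \textbf{Definition}\\
\midrule
$z$ & Stake, the revenue lost to a label\\
$G_H,\ G_A$ & Stake distributions of human creators and AI users\\
$\rho_s,\ L,\ \ell$ & Likelihood ratio of score $s$, and its largest and smallest values\\
$R$ & ROC curve of the detector\\
$x$ & False label rate, the share of human content that is labeled\\
$y$ & Coverage, the share of AI content that is labeled\\
$y^*(x)$ & Accuracy frontier\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Detection Technology}

The platform observes a score $s$ in a finite set $S$. Given technology $\theta$, the score has probability $\pi_\theta(s)>0$, independently of the stake. It summarizes everything the platform learns about the item, including the result of any automatic but fallible review. Define
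\[
\rho_s=\frac{\pi_A(s)}{\pi_H(s)},\qquad L=\max_s\rho_s,\qquad \ell=\min_s\rho_s .
\]
The detector is informative, so $\ell<1<L$. Fix scores $s^+$ and $s^-$ with ratios $L$ and $\ell$. The ROC curve is
\[
R(x)=\max\Big\{\sum_s\pi_A(s)\phi_s:\ \phi\in[0,1]^S,\ \sum_s\pi_H(s)\phi_s\le x\Big\}.
\]
It is concave and strictly increasing on $[0,1]$, and its slopes are the $\rho_s$ in decreasing order. It gives the best coverage under detection alone.

WZM's \emph{binary detector} flags AI content with probability $\beta>1/2$ and human content with probability $\alpha=1-\beta$. For this detector $L=\beta/\alpha$ and $\ell=1/L$.

\subsection{Disclosure Policies and Creator Payoffs}

A \emph{policy} consists of a finite set of declarations $m$, label probabilities $\phi(m,s)\in[0,1]$, and penalties $p(m,s)\ge0$. It must contain a \emph{safe harbor}, meaning a declaration whose penalty is zero at every score. Write
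\[
d_\theta(m)=\sum_s\pi_\theta(s)\phi(m,s),\qquad P_\theta(m)=\sum_s\pi_\theta(s)p(m,s).
\]
A creator chooses a declaration to minimize expected loss, obtaining
\begin{equation}\label{eq:loss}
C_\theta(z)=\min_m\,\{z\,d_\theta(m)+P_\theta(m)\}.
\end{equation}
In WZM, viewers apply a further trust discount $k$ when a silent creator is flagged. Equation~\eqref{eq:loss} sets $k=1$, as when viewers cannot see what triggered a label. Only Proposition~\ref{prop:bench} allows $k<1$.

Averaging label probabilities within each group gives the false label rate $x$ and the coverage $y$. These do not depend on how ties are broken (Lemma~\ref{lem:cutoff}). The \emph{accuracy frontier} $y^*(x)$ is the supremum of coverage over policies with false label rate at most $x$. \emph{Full transparency} means $y=1$, which corresponds to the value one of WZM's transparency index.

\subsection{Timeline}

\noindent
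1. \textbf{Platform decision.} The platform commits to a policy.\\
2. \textbf{Creator decision.} Each creator makes a declaration without knowing the score.\\
3. \textbf{Detection and viewing.} The score is drawn, the policy is applied, and revenue is realized.

\section{Equilibrium Analysis}

\subsection{Benchmark: The Standard Mandate without Appeals}\label{sec:bench}

Under WZM's mandate, declared content is labeled. Undeclared content that is flagged receives the label, the trust discount $k$, and a penalty $p$. We first let these consequences apply to humans too.

\begin{proposition}\label{prop:bench}
Take the uniform specification, the binary detector, $k\in(0,1]$, and $p\ge0$. The shares of humans and AI users who declare AI use are
\[
t_H=\min\Big\{1,\frac{\alpha(1-k+p)}{1-\alpha k}\Big\},\qquad
t_A=\min\Big\{1,\frac{\beta(1-k+p/v)}{1-\beta k}\Big\}.
\]
The label rates $x=\alpha+\beta t_H$ and $y=\beta+\alpha t_A$ satisfy $y\le L\max\{1,1/v\}\,x$.
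\end{proposition}

This mandate produces false confessions whenever it produces true ones. For $\beta=0.6$, $k=0.8$, and $v=1$, the smallest fully deterring penalty makes $26/51$ of humans confess, and it labels $12/17$ of human content. We next ask how much of this error a better policy could avoid.

\subsection{General Disclosure Policies}

A \emph{coarsening} of the detector assigns score $s$ to cell $j$ with probability $\kappa(j\mid s)$, using finitely many cells. Cell $j$ has probabilities
\[
h_j=\sum_s\pi_H(s)\kappa(j\mid s),\qquad a_j=\sum_s\pi_A(s)\kappa(j\mid s).
\]
Cells of probability zero are discarded.

A \emph{waiver menu} is a coarsening together with a cutoff $z_j\in[0,\infty]$ for each cell. A declaration is a set of claimed waivers. Content that falls in cell $j$ is labeled unless waiver $j$ was claimed. Claiming it adds $a_jz_j/\pi_A(s^+)$ to the penalty at score $s^+$, and no other score is penalized. If $z_j=\infty$, the waiver is not offered. Claiming nothing is the safe harbor.

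The expected price of waiver $j$ is $a_jz_j$ for an AI user and $a_jz_j/L$ for a human. Its benefit is $a_jz$ for the former and $h_jz$ for the latter. Each waiver is chosen separately, so
\begin{equation}\label{eq:menu}
x=\sum_j h_j\,G_H\Big(\frac{a_jz_j}{Lh_j}\Big),\qquad y=\sum_j a_j\,G_A(z_j).
\end{equation}
For $x\in[0,1]$, define
\begin{equation}\label{eq:Phi}
\Phi(x)=\max\Big\{\sum_j a_j\widehat G(z_j):\ \sum_j h_j\,G_H\Big(\frac{a_jz_j}{Lh_j}\Big)\le x\Big\},
\end{equation}
where the maximum, which is attained, is over coarsenings and cutoffs. This program has no incentive constraints.

\begin{proposition}[Accuracy frontier]\label{prop:main}
For every detector, all continuous stake distributions, and every $x\in[0,1]$:
\begin{enumerate}
\item[(i)] $y^*(x)\le\Phi(x)$.
\item[(ii)] If $G_A$ is concave, then $y^*(x)=\Phi(x)$, and a waiver menu with at most $|S|+2$ cells attains it.
\item[(iii)] Whether or not $G_A$ is concave, $y^*(x)\ge(1-\ell/L)\,\Phi(x)$.
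\end{enumerate}
\end{proposition}

The bound comes from imitation. An AI user can copy any declaration that humans use, and doing so raises the expected penalty by a factor of at most $L$. The platform could try to improve on separate prices by bundling waivers, so that AI users skip some of the options that humans take. The proof shows that a coarser detector reproduces any such effect. The shape of $G_H$ then determines how much coarsening is useful.

\begin{corollary}\label{cor:shape}
Suppose $G_A$ is concave.
\begin{enumerate}
\item[(i)] If $G_H$ is concave, the frontier is attained by menus in which no cell mixes different scores.
\item[(ii)] If $G_A(\bar z)=1$ for some finite $\bar z$ and $G_H$ is convex on $[0,\bar z]$, one cell suffices, and
\[
y^*(x)=\max\{G_A(z):\ 0\le z\le\bar z,\ G_H(z/L)\le x\}.
\]
\end{enumerate}
\end{corollary}

In case (ii), AI users tend to have low stakes and humans high ones. The platform should then label only on the creator's word and use the detector only to assign penalties.

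\subsection{Platform's Best Policy under Uniform Discounts}

A \emph{yes/no rule} has two declarations, one of which brings a certain label and no penalty. Under WZM's distribution, nothing more elaborate is needed.

\begin{proposition}\label{prop:unif}
Take the uniform specification and any detector. Let $x_0=\sum_{s:\rho_s>L/v}\pi_H(s)$. Then
\[
y^*(x)=
\begin{cases}
R(x), & x\le x_0,\\[2pt]
\min\{1,\ R(x_0)+(L/v)(x-x_0)\}, & x\ge x_0.
\end{cases}
\]
Detection alone attains the first branch. A yes/no rule attains the second: it labels silent creators when $\rho_s>L/v$ and penalizes them only at $s^+$. In particular:
\begin{enumerate}
\item[(i)] If $v\le1$, then $y^*(x)=\min\{1,Lx/v\}$.
\item[(ii)] Self-disclosure improves on detection alone at some $x$ if and only if $v<L/\ell$.
\end{enumerate}
\end{proposition}

The platform can raise coverage in two ways. Labeling score $s$ yields $\rho_s$ units of coverage per unit of false labels, and inducing confessions yields $L/v$. The best policy uses the higher rate at each score. For the binary detector and $1<v<L^2$, the resulting yes/no rule is WZM's mandate with $k=1$. When $v\ge L^2$, AI users have so much more to lose from a label that no policy improves on the detector.

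Part (i) changes how detectors should be ranked, since only $L$ matters there. At $v=1$, a symmetric detector with 90\% accuracy supports full transparency with a false label rate of $1/9$. Compare a watermark check that fires on 5\% of AI content and 0.05\% of human content. Its balanced accuracy is below 53\%, yet it supports full transparency with a false label rate of $1/100$. The required penalty is twenty times an item's undiscounted revenue.

\subsection{Implications for Label Credibility and Transparency}

A label multiplies the odds that an item is AI-generated by $y/x$. Under detection alone, the largest possible value of this ratio is $L$. The next result says when declarations can raise it.

\begin{proposition}\label{prop:cred}
Fix any detector and suppose $G_H=G_A=G$. Every policy satisfies $y\le Lx$ if and only if $G$ is concave.
\end{proposition}

With a common nonincreasing density, the bound holds even for a policy that labels only when a confession and a flag agree. Such a policy also makes confessing cheap for humans, which offsets the corroboration.

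At full transparency, the exact answer requires no shape assumption.

\begin{proposition}\label{prop:full}
Suppose the support of $G_A$ has a finite upper endpoint $\bar z$. The smallest false label rate among fully transparent policies is
\begin{equation}\label{eq:full}
x_T=\min_{\text{coarsenings}}\ \sum_j h_j\,G_H\Big(\frac{a_j\bar z}{Lh_j}\Big).
\end{equation}
If $G_H$ is concave, then $x_T=\sum_s\pi_H(s)\,G_H(\rho_s\bar z/L)$. In general, $x_T=0$ if and only if $G_H(\bar z/L)=0$.
\end{proposition}

Error-free labels are thus possible exactly when almost every human's stake is at least $1/L$ of the largest AI stake. Program~\eqref{eq:full} has the form of a Bayesian persuasion problem, although no one in the model updates beliefs.

\subsection{Implications for AI Adoption}\label{sec:adopt}

We now let each creator choose the technology together with the declaration. As in WZM, human production costs $c$ and AI production costs $\delta c$. Before labels and penalties, the gain from adoption is
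\[
b=v-1+\frac{c(1-\delta)}{1-r}.
\]
WZM have one cost class, with $b>0$. We allow finitely many privately known classes of positive mass, with largest gain $\bar b>0$.

The \emph{labeled volume} $V_b$ is the average of quality times label probability in class $b$. With uniform $f$, perfect appeals, and full deterrence, the class has AI share $\min\{1,b^+/v\}$ and labeled volume $\min\{b^+,v\}$, where $b^+=\max\{b,0\}$. Define
\[
K^*=\min\Big\{\frac{\bar b}{L-1},\ \frac vL\Big\}.
\]

\begin{proposition}\label{prop:adopt}
Suppose $v\le1$, and take any detector.
\begin{enumerate}
\item[(i)] Under every policy, a creator with $b>0$ adopts AI whenever $1-f<\frac{L}{L-1}\cdot\frac bv$.
\item[(ii)] Let $f$ be uniform in each class. In every equilibrium in which almost all AI content is labeled,
\[
V_b\ \ge\ \min\{b^+,v\}+\min\{K^*,(v-b)^+\}\qquad\text{for every class }b.
\]
\item[(iii)] With uniform $f$ and ties broken against concealment, one fully transparent yes/no rule attains all the bounds in (ii). With a single class it produces no false labels, and its AI share is $\min\{1,Lb/((L-1)v)\}$, the least allowed by (i).
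\end{enumerate}
\end{proposition}

Under this rule, the excess labeled volume takes two forms. In classes with $b<-(1-v)K^*$, nobody adopts AI and a share $K^*$ confess falsely. In classes with $b>0$, the excess consists of additional AI use, because a creator who will carry the label anyway takes the cost saving too.

For example, take WZM's values $\beta=0.6$, $r=0.3$, and $c=0.5$, with $v=1$ and $\delta=0.6$. The AI share under full deterrence with perfect appeals is $2/7$. Without appeals, no policy brings it below $6/7$.

\section{Conclusion}

Three conclusions follow. First, a penalty that extracts true declarations can also extract false ones, so a transparency measure that counts only unlabeled AI content can overstate the success of a mandate. Second, with fixed technologies, uniform discounts, and $v\le1$, a detector matters only through its most incriminating score. Third, few false labels need not mean little harm to human creation, since the affected creators may have switched to AI.

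The restriction to nonnegative penalties with a safe harbor is essential. Let technologies be fixed and AI stakes be at most $\bar z$. Charge a flat fee $F=\bar z/(L-1)$ for declaring. Never label silent creators, and penalize them $F/\pi_H(s^+)$ at score $s^+$. Silence then costs a human $F$ and an AI user $LF=F+\bar z$, so labels are free of error. This is the logic of \citet{cremer}. It requires charging honest disclosers or, equivalently, rewarding unflagged silence.

We have not determined the exact frontier below full transparency when $G_A$ is not concave. Capped penalties, risk aversion, viewers whose discount responds to label accuracy, and general policies that exploit a trust discount also lie outside the analysis.

\section*{Appendix: Proofs}

\subsection*{Proof of Proposition \ref{prop:bench}}

A creator with quality $q$ and flag probability $\pi$ prefers to declare when $fq\ge\pi(kfq-p)+(1-\pi)q$. This is equivalent to
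\[
1-f\le\frac{\pi(1-k+p/q)}{1-\pi k}.
\]
Taking $(q,\pi)=(1,\alpha)$ and $(v,\beta)$ gives $t_H$ and $t_A$. Silent creators are labeled when flagged, which gives $x$ and $y$.

Let $\mu=\max\{1,1/v\}$. If $t_H=1$, then $x=1$ and the bound is immediate. Otherwise, note that $\beta(1-\beta k)-\alpha(1-\alpha k)=(\beta-\alpha)(1-k)\ge0$. Hence
\[
y\le\beta\Big[1+\frac{\alpha(1-k+p/v)}{1-\beta k}\Big]
\le\mu\beta\Big[1+\frac{\beta(1-k+p)}{1-\alpha k}\Big]=\mu Lx.\qquad\blacksquare
\]

\subsection*{Proof of Proposition \ref{prop:main}}

We use the two-state comparison theorem of \citet{blackwell}. Given two experiments with finitely many outcomes on the same two states, the second can be obtained from the first by a state-independent random map if and only if its ROC curve lies weakly below that of the first.

We also need two lemmas. Call $C$ a \emph{loss curve} if it is the minimum of finitely many affine functions on $[0,\infty)$ with slopes in $[0,1]$, and $C(0)=0$. Nonnegative penalties and the safe harbor make $C_H$ and $C_A$ loss curves. The \emph{random cutoff} of $C$ is the finitely supported variable $Z\in[0,\infty]$ with $\Pr(Z>z)=C'(z+)$. Thus $C(z)=\E\min\{z,Z\}$.

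\begin{lemma}\label{lem:cutoff}
(a) The label rate of group $\theta$ is $\E\,G_\theta(Z_\theta)$, where $Z_\theta$ is the random cutoff of $C_\theta$.

(b) If loss curves $C\le\bar C$ have random cutoffs $Z$ and $\bar Z$, then $\E\,\widehat G(Z)\le\E\,\widehat G(\bar Z)$.
\end{lemma}

\begin{proof}
(a) At any $z>0$ other than the finitely many kinks, every optimal declaration has label probability $C_\theta'(z)=\Pr(Z_\theta>z)$. Integrate against the atomless distribution $G_\theta$.

(b) The function $\widehat G$ is concave with values in $[0,1]$, so it is nondecreasing, and its limit at infinity is one. For every $\eta>0$, the line $G_A(\eta)+z/\eta$ majorizes $G_A$. Hence $\widehat G(0+)=\widehat G(0)=0$. For $u>0$, let $\zeta(u)\le1/u$ be the length of the initial interval on which $\widehat G'(z+)>u$. Then
\[
\widehat G(t)=\int_0^\infty\min\{t,\zeta(u)\}\,du\qquad\text{for }t\in[0,\infty].
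\]
Therefore $\E\,\widehat G(Z)=\int_0^\infty C(\zeta(u))\,du$, which is monotone in $C$.
\end{proof}

\begin{lemma}\label{lem:split}
In a waiver menu, suppose $z_j=(1-\omega)z'+\omega z''$, where $\omega\in[0,1]$ and $(\ell/L)z_j\le z'\le z''<\infty$. There is a policy with the same false label rate in which the contribution of cell $j$ to coverage becomes
\[
a_j\big[(1-\omega)G_A(z')+\omega G_A(z'')\big].
\]
This can be done in several cells at once.
\end{lemma}

\begin{proof}
Offer a third option for cell $j$. It labels content in the cell with probability $\omega$ and adds $a_j(1-\omega)z'/\pi_A(s^-)$ to the penalty at $s^-$. Losses remain additive across cells. An AI user's loss from this cell is
\[
a_j\min\{z,\ \omega z+(1-\omega)z',\ z_j\}
=a_j\big[(1-\omega)\min\{z,z'\}+\omega\min\{z,z''\}\big].
\]
For a human, the new option costs
\[
\omega h_jz+(1-\omega)\frac{a_jz'}{\ell}\ \ge\ \omega h_jz+(1-\omega)\frac{a_jz_j}{L}.
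\]
The right side is an average of the costs of the two old options, so $C_H$ is unchanged. Apply Lemma~\ref{lem:cutoff}(a).
\end{proof}

\paragraph{Step 1: The maximum in \eqref{eq:Phi} is attained.}
For a distribution $\nu$ on $S$, put $\rho(\nu)=\sum_s\nu(s)\rho_s\ge\ell$. Let $\Gamma$ be the set of points
\[
\big(\nu,\ G_H(\rho(\nu)z/L),\ \rho(\nu)\widehat G(z)\big),\qquad z\in[0,\infty].
\]
It is compact and lies in an affine space of dimension $|S|+1$. The relation $h_j\nu_j(s)=\pi_H(s)\kappa(j\mid s)$ identifies coarsenings with decompositions $\sum_jh_j\nu_j=\pi_H$, and it gives $a_j=h_j\rho(\nu_j)$. Waiver menus therefore correspond to convex combinations of points of $\Gamma$ with first component $\pi_H$. The other two components are the constraint and the objective in \eqref{eq:Phi}.

The convex hull of $\Gamma$ is compact, and setting all cutoffs to zero is feasible. So the maximum exists. By Carath\'eodory's theorem, $|S|+2$ cells suffice.

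\paragraph{Step 2: The choices of humans.}
Fix any policy, with label rates $(x,y)$. Write the linear pieces of $C_H$ as $zd_i+P_i$ for $i=0,\dots,n$, where
\[
d_0<\dots<d_n,\qquad P_0>\dots>P_n=0 .
\]
For $i\ge1$, put $h_i=d_i-d_{i-1}$ and $\tau_i=(P_{i-1}-P_i)/h_i$. The kinks of $C_H$ are $\tau_1>\dots>\tau_n>0$. Lemma~\ref{lem:cutoff}(a) gives
\begin{equation}\label{eq:x}
x=d_0+\sum_{i=1}^n h_i\,G_H(\tau_i).
\end{equation}

\paragraph{Step 3: Imitation by AI users.}
An AI user who makes the declaration behind piece $i$ is labeled with probability at most $R(d_i)$ and pays at most $LP_i$ in expectation. Hence
\[
C_A(z)\le\bar C(z):=\min_{0\le i\le n}\{zR(d_i)+LP_i\}.
\]
The loss curve $\bar C$ uses line $n$ near zero and line $0$ for large $z$. Let its pieces have indices $0=i_0<\dots<i_N=n$, and let $\sigma_t>0$ be the kink between pieces $i_{t-1}$ and $i_t$. Call $I_t=\{i_{t-1}+1,\dots,i_t\}$ a \emph{block}, and put $e_i=R(d_i)-R(d_{i-1})$. Since $G_A\le\widehat G$, Lemma~\ref{lem:cutoff} gives
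\begin{equation}\label{eq:y}
y\le R(d_0)+\sum_{t=1}^N\Big(\sum_{i\in I_t}e_i\Big)\widehat G(\sigma_t).
\end{equation}
For $i\in I_t$, define
\begin{equation}\label{eq:a}
z_i=\sigma_t,\qquad a_i=\frac{Lh_i\tau_i}{\sigma_t}.
\end{equation}
Lines $i_{t-1}$ and $i_t$ both attain $\bar C$ at $\sigma_t$. So for $j\in I_t$,
\[
L(P_{i_{t-1}}-P_j)\le\sigma_t\big(R(d_j)-R(d_{i_{t-1}})\big),
\]
with equality at $j=i_t$. Dividing by $\sigma_t$ yields
\begin{equation}\label{eq:major}
\sum_{i\in I_t,\ i\le j}a_i\ \le\sum_{i\in I_t,\ i\le j}e_i,\qquad\text{with equality at }j=i_t.
\end{equation}

\paragraph{Step 4: The pairs $(h_i,a_i)$ are cells of a coarsening.}
Arrange the scores along $[0,1]$ in decreasing order of $\rho_s$, giving score $s$ an interval of length $\pi_H(s)$. Draw $U$ uniformly from the interval of the realized score. Then $U$ is uniform under $H$ and has distribution function $R$ under $A$. In particular, the event $d_{i-1}<U\le d_i$ has probabilities $(h_i,e_i)$.

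Fix a block $I_t$ and condition on $d_{i_{t-1}}<U\le d_{i_t}$. Compare the experiments $(h_i,e_i)_{i\in I_t}$ and $(h_i,a_i)_{i\in I_t}$, each normalized to total probability one in each state. By \eqref{eq:major}, they have the same normalizing constants. The ratios $e_i/h_i$ are nonincreasing because $R$ is concave. The ratios $a_i/h_i$ are decreasing because the $\tau_i$ are. Each ROC curve is therefore the polygon through the normalized partial sums.

The vertices of the two polygons have the same horizontal coordinates, and \eqref{eq:major} places the second polygon below the first. By Blackwell's theorem, a random map splits the block into cells with unconditional probabilities $(h_i,a_i)$.

Do this in every block and use the cutoffs in \eqref{eq:a}. Add the cell $\{U\le d_0\}$ with cutoff $\infty$ and the cell $\{U>d_n\}$ with cutoff $0$. Since $a_iz_i/(Lh_i)=\tau_i$, the constraint in \eqref{eq:Phi} evaluates to \eqref{eq:x}. By the equality in \eqref{eq:major}, the objective evaluates to the right side of \eqref{eq:y}. Thus $y\le\Phi(x)$. As $\Phi$ is nondecreasing, (i) follows.

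\paragraph{Step 5: Attainment.}
If $G_A$ is concave, then $\widehat G=G_A$. By \eqref{eq:menu}, the maximizing menu of Step 1 has coverage $\Phi(x)$. This proves (ii).

For (iii), start from the same menu. Put $\varepsilon=\ell/L$ and fix $\eta>0$. Cells with cutoff $0$ or $\infty$ need no change, since $\widehat G=G_A$ at those points. Consider any other cell. The concave majorant is the supremum of two-point averages, so there are $0\le t'\le t''$ and $\omega\in[0,1]$ with $(1-\omega)t'+\omega t''=(1-\varepsilon)z_j$ and
\[
(1-\omega)G_A(t')+\omega G_A(t'')\ge\widehat G\big((1-\varepsilon)z_j\big)-\eta\ge(1-\varepsilon)\widehat G(z_j)-\eta .
\]
Apply Lemma~\ref{lem:split} with $z'=t'+\varepsilon z_j$ and $z''=t''+\varepsilon z_j$. The false label rate is unchanged. Since $G_A$ is nondecreasing, coverage is at least $(1-\varepsilon)\Phi(x)-\eta$. Let $\eta\to0$. $\blacksquare$

\subsection*{Proof of Corollary \ref{cor:shape}}

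(i) Split each cell $j$ of an optimal menu according to the realized score, keeping the cutoff $z_j$. Coverage is unchanged. Under $H$, the mean of $\rho_s$ within the cell is $a_j/h_j$. Since $G_H$ is concave, Jensen's inequality shows that the false label rate in \eqref{eq:menu} does not rise.

(ii) In an optimal menu, replace each $z_j$ by $\min\{z_j,\bar z\}$. Coverage is unchanged and the false label rate does not rise. Every argument of $G_H$ in \eqref{eq:menu} now lies in $[0,\bar z]$, because $a_j\le Lh_j$. Put $z=\sum_ja_jz_j\le\bar z$. Jensen's inequality gives
\[
G_A(z)\ge\sum_ja_jG_A(z_j),\qquad G_H(z/L)\le\sum_jh_j\,G_H\Big(\frac{a_jz_j}{Lh_j}\Big).
\]
So the one-cell menu with cutoff $z$ does at least as well. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:unif}}

Both stake distributions are concave. By Corollary~\ref{cor:shape}(i), it suffices to bound menus whose cells each contain one score. For a cell $j$ of score $s$, put $t_j=G_A(z_j)$. Then $z_j\ge vt_j$, so
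\[
G_H(\rho_sz_j/L)\ge\min\{1,\rho_svt_j/L\}\ge t_j\min\{1,\rho_sv/L\}.
\]
With $\phi_s=\sum_j\kappa(j\mid s)t_j\in[0,1]$, we obtain
\[
y=\sum_s\phi_s\pi_A(s),\qquad x\ge\sum_s\phi_s\min\{\pi_H(s),\ v\pi_A(s)/L\}.
\]
Maximizing $y$ under this constraint is a fractional knapsack problem in which score $s$ has value-to-weight ratio $\max\{\rho_s,L/v\}$. Filling it in decreasing order of this ratio gives the stated formula as an upper bound.

Detection alone attains $R(x)$, which settles the first branch and the case $x_0=1$. Otherwise use the cell $\{s:\rho_s>L/v\}$ with cutoff $\infty$, and its complement with cutoff $vt$, where $t\in[0,1]$. This is the stated yes/no rule. The complement has $a=1-R(x_0)$, $h=1-x_0$, and $a/h\le L/v$. So \eqref{eq:menu} gives $x=x_0+vta/L$ and $y=R(x_0)+ta$, which traces the second branch up to $y=1$.

If $v\le1$, then $x_0=0$, which gives (i). If $v\ge L/\ell$, every knapsack weight is $\pi_H(s)$, so $y^*=R$. If $v<L/\ell$, the weights sum to some $x<1$, where $y^*(x)=1>R(x)$. This gives (ii). $\blacksquare$

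\subsection*{Proof of Proposition \ref{prop:cred}}

Suppose $G$ is concave. Then $G(\lambda z)\ge\lambda G(z)$ for $\lambda\in(0,1]$. Taking $\lambda=a_j/(Lh_j)$ in \eqref{eq:Phi} gives $\Phi(x)\le Lx$, and Proposition~\ref{prop:main}(i) applies.

Suppose $G$ is not concave. It then fails to be concave on some interval $[t,tL/\ell]$ with $t>0$. Otherwise it would be locally concave on $(0,\infty)$ and hence, by continuity, concave on $[0,\infty)$. Choose $z'<z''$ in that interval and $z=(1-\omega)z'+\omega z''$ such that
\[
(1-\omega)G(z')+\omega G(z'')>G(z).
\]
Note that $z'\ge(\ell/L)z$. Take the menu with cell $\{s^+\}$ at cutoff $z$ and its complement at cutoff $0$. It has $x=\pi_H(s^+)G(z)$. Lemma~\ref{lem:split} gives a policy with the same $x$ and
\[
y=L\pi_H(s^+)\big[(1-\omega)G(z')+\omega G(z'')\big]>Lx.\qquad\blacksquare
\]

\subsection*{Proof of Proposition \ref{prop:full}}

We first show that $\widehat G(z)<1$ for $z<\bar z$. Choose $z'\in(z,\bar z)$, so that $G_A(z')<1$. The line $t\mapsto G_A(z')+(1-G_A(z'))\,t/z'$ majorizes $G_A$ and is below one at $z$.

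Suppose a policy has label rates $(x,1)$. Then $\Phi(x)=1$ by Proposition~\ref{prop:main}(i). A maximizing menu has $\widehat G(z_j)=1$ in every cell, so $z_j\ge\bar z$. Hence $x$ is at least the sum in \eqref{eq:full} for that coarsening. Conversely, any coarsening with all cutoffs equal to $\bar z$ has $y=1$, and its false label rate is that sum. The minimum exists by the compactness argument of Step 1, with $z$ fixed at $\bar z$.

If $G_H$ is concave, splitting cells by score weakly lowers the sum, which gives the stated formula. Finally, every coarsening has a cell with $a_j\ge h_j$, so the sum is positive if $G_H(\bar z/L)>0$. If $G_H(\bar z/L)=0$, a single cell makes it zero. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:adopt}}

Put $w=1-f$. Relative to unlabeled and unpenalized human production, a creator's loss is
\[
D_b(w)=\min\{C_H(w),\ C_A(vw)-b\}.
\]
An AI user can take the safe harbor or copy a human's declaration. Since $d_A\le Ld_H$, $P_A\le LP_H$, and $v\le1$,
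\begin{equation}\label{eq:copy}
C_A(vw)\le\min\{vw,\ L\,C_H(w)\}.
\end{equation}

(i) A creator who stays human has $b+C_H(w)\le C_A(vw)$. By \eqref{eq:copy}, $C_H(w)\ge b/(L-1)$. Using \eqref{eq:copy} again gives $vw\ge b+C_H(w)\ge Lb/(L-1)$.

(ii) The function $D_b$ is the minimum of finitely many lines, each with slope equal to quality times label probability. Since $w$ is uniform,
\[
V_b=D_b(1)-D_b(0)=D_b(1)+b^+ .
\]
Almost every creator who chooses AI is labeled with certainty and therefore has $C_A(vw)=vw$. Every creator who stays human has $C_H(w)\le vw-b$ by \eqref{eq:copy}. Thus $D_b(w)=\min\{C_H(w),vw-b\}$ almost everywhere, and by continuity at $w=1$. Writing $K=C_H(1)\ge0$, we get
\begin{equation}\label{eq:V}
V_b=b^++\min\{K,v-b\}=\min\{b^+,v\}+\min\{K,(v-b)^+\}.
\end{equation}
For the class $\bar b$, \eqref{eq:copy} gives $\min\{K,v-\bar b\}=D_{\bar b}(1)\le LK-\bar b$. Hence $K\ge\bar b/(L-1)$ or $K\ge v/L$. In either case $K\ge K^*$.

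(iii) Use the one-cell menu with cutoff $LK^*$. The four strategies have the following losses:
\[
\begin{array}{lcc}
 & \text{silent} & \text{declared}\\
\text{human} & K^* & w\\
\text{AI} & LK^*-b & vw-b
\end{array}
\]
If $K^*=\bar b/(L-1)$, then $LK^*-b\ge K^*$. If $K^*=v/L$, then $LK^*-b\ge vw-b$. So nobody conceals, and all AI content is labeled. Since $K^*<1$, we have $C_H(1)=K^*$, and \eqref{eq:V} gives equality in (ii).

If $b<-(1-v)K^*$, then $vw-b>vw+(1-v)K^*\ge\min\{w,K^*\}$. Such a class uses no AI, and its members confess when $w<K^*$. If $b>0$, then $vw-b<w$. Such a class makes no false confessions, and its members adopt AI when $w<(b+K^*)/v$. Silent creators are never labeled, so with a single class there are no false labels. In that case the adoption threshold is $Lb/((L-1)v)$ if $b/(L-1)\le v/L$. Otherwise both it and $Lb/((L-1)v)$ exceed one. This gives the stated share. $\blacksquare$

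\end{document}
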